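# Sigmoid Gating Can Be Exponentially More Sample Efficient than Softmax Gating in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Ho and Rinaldo studied least squares in an over-specified mixture of experts with input-dependent sigmoid gates. Their main theorem gives the rate $(\log n/n)^{1/2}$ towards a pseudo-true mixture, for a fixed number $k$ of fitted experts. We prove the rate $n^{-1/2}$ towards the true mixture, with unrestricted gating biases. For GELU and normalized polynomial experts the constant does not depend on $k$, so arbitrarily many experts may be fitted within a fixed total gate weight. We then let the true mixture contain arbitrarily many experts as well. Near a mixture of $k_*$ experts, the minimax rate for one expert under sigmoid gating is $n^{-1/2}$ for fixed $k$ and $n^{-1/2+o(1)}$ for unbounded $k$, and the $o(1)$ is necessary. With the same experts, parameter set and loss, no estimator under softmax gating beats $n^{-1/(4(k-k_*)+2)}$ and $1/\log n$, respectively. For unbounded $k$, accuracy $\varepsilon$ therefore costs $\varepsilon^{-2-o(1)}$ samples with sigmoid gates and at least $\exp(c/\varepsilon)$ with softmax gates.

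## 1 Introduction

A mixture of experts (MoE) [2] combines several regression functions through weights that depend on the input. Softmax gating normalizes these weights jointly, whereas sigmoid gating [3] computes each one separately. We study how this choice affects the number of samples needed to recover an expert when the number of experts is unknown.

**Related works.** The closest work is that of Nguyen, Ho and Rinaldo [1]. They call Regime 2 the case in which an over-specified expert has an input-dependent gate, and their case for sigmoid gating rests on their Theorem 5, which treats that regime. It gives the rate $(\log n/n)^{1/2}$ towards a best approximation of the truth having more than $k_*$ experts. The rate is pointwise, $k$ is fixed, and the biases lie in a compact set. For GELU experts, the comparison with softmax gating [4, 5] is between two upper bounds.

Later work extended this analysis to quadratic scores [6] and normalized sigmoid gates [7]. Pham et al. [8] single out the lack of convergence to the truth as an open issue. In a classification model they address it by multiplying each gate by a free constant, and obtain $(\log n/n)^{1/4}$ for over-specified experts. Separation-dependent bounds for a known number of softmax-gated experts appear in [9], and prediction bounds that grow with the number of experts appear in [10]. For ordinary Gaussian and Poisson mixtures, Zhang and Volgushev [11] obtain a parametric density rate without bounding the number of fitted components. We know of no earlier root-$n$ rate for the experts themselves that is free of $k$.

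Several of our tools have established origins. Identifying sigmoidal networks from their complex poles follows Fefferman [12] and Vlačić and Bölcskei [13]. Lemma 2 uses polynomial extrapolation, as in [14], and the Bautin ideal method [15]. Rates without logarithms in finite analytic models are familiar from singular learning theory [16]. The exponent in our softmax bound, and its derivation by moment matching, come from finite mixtures [17, 18].

**Problem setup.** We observe $n$ independent copies of $(X,Y)$, where
$$Y=f_0(X)+\epsilon,\qquad X\sim\mu,\qquad \mathbb E[\epsilon\mid X]=0,\qquad \mathrm{Var}(\epsilon\mid X)\le\nu .$$
Let $\sigma(z)=1/(1+e^{-z})$. A *gate* is a real affine function $\beta(x)=b^\top x+\beta_0$ on $\mathbb R^d$. Its *weight* is $w=\sigma(\beta_0)$, and it is *input-dependent* if $b\ne0$. An *atom* $s=(w,b,\eta)$ pairs a gate with an expert $h(\cdot,\eta)$ and contributes
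$$F(x,s)=\sigma(\beta(x))h(x,\eta)=w\,Q(x,s),\qquad Q(x,s)=\frac{e^{b^\top x}h(x,\eta)}{1-w+we^{b^\top x}} .$$
The formula $F=wQ$ makes sense on the compact set $S=[0,1]\times\{\|b\|\le B\}\times\Omega$, where $\Omega\subset\mathbb R^q$ is compact.

A *mixture* $G$ is a nonempty finite unordered list of atoms $s_i\in S$ with $0<w_i<1$, and $f_G=\sum_iF(\cdot,s_i)$. Unless stated otherwise, $f_0=f_{G_*}$ for a mixture $G_*$.

**Least squares estimation.** Fix $M>0$. For $k\in\mathbb N\cup\{\infty\}$, let $\mathcal G_k$ consist of the mixtures with at most $k$ atoms and total weight $\sum_iw_i\le M$. For finite $k$, the choice $M=k$ makes the weight constraint void. The biases are otherwise unrestricted, so the minimum of the squared error need not be attained. A *least squares estimator* over $\mathcal G\subset\mathcal G_k$ is any measurable $\widehat G_n\in\mathcal G$ with
$$\sum_{i=1}^n\big(Y_i-f_{\widehat G_n}(X_i)\big)^2\le1+\inf_{G\in\mathcal G}\sum_{i=1}^n\big(Y_i-f_G(X_i)\big)^2 .\tag{1}$$
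We always take $\mathcal G$ to contain $G_*$. The pseudo-true target of [1] is relevant to a fit that is forced to keep its surplus experts switched on.

**Technical challenges.** Many experts of small weight can approximate any function
$$f_\rho(x)=\int e^{b^\top x}h(x,\eta)\,d\rho(b,\eta),$$
where $\rho$ is a positive measure on $\{\|b\|\le B\}\times\Omega$ of mass at most $M$. The surplus experts thus form an infinite-dimensional nuisance, and linear independence of finitely many derivatives does not control it.

For GELU and polynomial experts, however, $f_\rho$ is entire, while an input-dependent sigmoid gate has complex poles. Lowering the weight of a sigmoid gate moves its poles away, so light experts cannot reproduce the poles of a heavy one. Under softmax gating, an expert can be split into light copies at no cost.

**Contributions.**

**(C.1) Root-$n$ recovery of the true mixture.** Theorem 2 bounds the parameter errors and the total surplus weight by $Cn^{-1/2}$. It is uniform over compact sets of identifiable truths and allows misspecification. It covers GELU and normalized polynomial experts with $k=\infty$, and normalized ReLU experts with finite $k$.

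**(C.2) Uniform recovery inside an arbitrary mixture.** Theorem 3 recovers every expert whose gate is isolated. The other experts may collide with each other, have vanishing weights, or have constant gates.

**(C.3) An exponential separation.** Theorem 4 sets these upper bounds against minimax lower bounds for softmax gating.

| | Fixed $k>k_*$ | Unbounded $k$ |
|---|---|---|
| Sigmoid, pseudo-true target [1, Theorem 5] | $(\log n/n)^{1/2}$ | not covered |
| Sigmoid, true mixture (Theorem 2) | $n^{-1/2}$ | $n^{-1/2}$ |
| Sigmoid, local minimax (Theorem 4) | $\asymp n^{-1/2}$ | $n^{-1/2+o(1)}$ |
| Softmax, local minimax (Theorem 4) | $\gtrsim n^{-1/(4(k-k_*)+2)}$ | $\gtrsim1/\log n$ |

*Table 1. Estimation rates for GELU or normalized polynomial experts with input-dependent gates.*

**Outline.** Section 2 treats the regression function, Section 3 treats the experts, and Section 4 discusses the scope of the results. Appendix A proves the theorems. Appendix B proves the identifiability statements and does not depend on Appendix A.

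**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Affine functions are identified with their coefficient vectors. The standard normal density and distribution function are $\phi$ and $\Phi$. The closed ball of radius $R$ about the origin of $\mathbb C^d$ is $\mathbb B_R$. Positive constants $c,C$ may change between lines and never depend on $n$.

## 2 Preliminaries

The following assumptions hold throughout.

**(A.1) Inputs.** The law $\mu$ is supported in a compact set $\mathcal X$. On some nonempty open set $U\subset\mathcal X$, it dominates a positive multiple of Lebesgue measure.

**(A.2) Experts.** The function $h$ is bounded and measurable on $\mathcal X\times\operatorname{conv}\Omega$. There is a bounded measurable $\dot h$ on this set with
$$h(x,\eta')-h(x,\eta)=\int_0^1(\eta'-\eta)^\top\dot h\big(x,\eta+t(\eta'-\eta)\big)\,dt .$$
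The map $\eta\mapsto\dot h(\cdot,\eta)$ is continuous in $L^2(\mu)$ at each point of $\Omega$. The coordinates of the functions $\dot h(\cdot,\eta)$ have $L^2(P)$ covering numbers at most $C\varepsilon^{-C}$, for all $\varepsilon\le1$ and all probability measures $P$.

The gradient $\nabla F$ in $s$ is computed using $\dot h$. We call $h$ *holomorphic* if it extends holomorphically to $\mathbb C^d\times V$ for a complex neighborhood $V$ of $\operatorname{conv}\Omega$. Holomorphic experts satisfy (A.2). So do ReLU experts when $\mu$ has a density and $0\notin\Omega$, because half-spaces form a VC class.

We use the following convention for an exponent $\gamma$:
$$\gamma=1\ \text{ if }k<\infty,\qquad\gamma\in(0,1)\text{ arbitrary if }k=\infty .\tag{2}$$
Constants may depend on $\gamma$, $k$, $B$, $M$, $\Omega$, $h$, $\mu$ and $\nu$. Since $\mathcal G_k\subset\mathcal G_\infty$, an upper bound for $k=\infty$ holds for all finite $k$ with one constant.

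**Theorem 1.** *Let $h$ be holomorphic. Uniformly over $G_*\in\mathcal G\subset\mathcal G_k$, the estimator (1) satisfies*
$$\mathbb E\|f_{\widehat G_n}-f_{G_*}\|_\mu^2\le Cn^{-1/(2-\gamma)} .$$

The proof is in Appendix A.1. No condition on the true gates is needed, and for finite $k$ the logarithm of [1, Theorem 1] disappears.

## 3 Convergence Rates for Expert Estimation

### 3.1 Mixtures with Input-Dependent Gates

We first describe the limits of fitted mixtures. A *limit mixture of order $k$*, written $\overline G$, consists of finitely or countably many atoms $s_i\in S$ with $w_i\in(0,1]$, together with a positive measure $\rho$. Its total weight, including the mass of $\rho$, is at most $M$. If $k<\infty$, it has at most $k$ atoms and $\rho=0$. We set $f_{\overline G}=\sum_iF(\cdot,s_i)+f_\rho$.

**Definition 1 ($k$-identifiability).** A mixture $G_*=(s_1^*,\dots,s_{k_*}^*)\in\mathcal G_k$ is *$k$-identifiable* if the following hold.

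1. The only limit mixture of order $k$ with $f_{\overline G}=f_{G_*}$ $\mu$-almost everywhere is $G_*$ itself, with $\rho=0$.
2. Let $\rho$ be a finite positive measure, supported on at most $k$ points if $k<\infty$. If $\sum_j\xi_j^\top\nabla F(\cdot,s_j^*)+f_\rho=0$ $\mu$-almost everywhere, then all $\xi_j=0$ and $\rho=0$.

We verify this through a condition that involves only the experts. For an input-dependent gate $\beta$ and an even integer $L\ge2$, put
$$Z(\beta,L)=\{x\in\mathbb C^d:\ \beta(x)=\mathrm i\pi(1+Lm)\text{ for some }m=0,1,2,\dots\}.$$
This is a union of parallel hyperplanes on which $\sigma(\beta(x))$ has poles.

**Definition 2 (Pole identifiability).** A holomorphic $h$ is *pole identifiable* if the following hold, with all expert parameters in $\Omega$.

- **(P1)** A finite linear combination of experts that vanishes on some $Z(\beta,L)$ vanishes identically. For real $v\ne0$, the function $v^\top\nabla_\eta h(\cdot,\eta)$ is not identically zero on any $Z(\beta,L)$.
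- **(P2)** If $h(\cdot,\eta)=\sum_{i=1}^lh(\cdot,\eta_i)$, then $l=1$ and $\eta_1=\eta$.
- **(P3)** If $\rho$ is a finite positive measure and $f_\rho\equiv0$, then $\rho=0$.

Call a mixture *regular* if its gates are input-dependent and $\beta_i\ne\pm\beta_j$ for $i\ne j$.

**Proposition 1.**

*(a) GELU experts $h(x,(a,c))=(a^\top x+c)\Phi(a^\top x+c)$ are pole identifiable if $a\ne0$ throughout $\Omega$. Polynomial experts $h(x,a)=(1+a^\top x)^p$ are pole identifiable for every integer $p\ge1$ and every $\Omega$.*

*(b) If $h$ is pole identifiable, every regular mixture in $\mathcal G_\infty$ is $\infty$-identifiable.*

*(c) Let $h(x,(a,c))=(a^\top x+c)_+$ and let $\mu$ have a density. Suppose that each $(a,c)\in\Omega$ has unit norm and that its hyperplane $a^\top x+c=0$ meets $U$. Then, for finite $k$, every regular mixture in $\mathcal G_k$ is $k$-identifiable.*

The proof is in Appendix B. Polynomial and ReLU experts need some normalization, since otherwise an expert equals the sum of two rescaled copies of itself.

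**Matching loss.** We use a variant of the Voronoi losses of [19, 1] that charges each surplus atom its weight:
$$\mathcal D(G,G_*)=\min_\iota\Big\{\sum_{j=1}^{k_*}\|s_{\iota(j)}-s_j^*\|+\sum_{i\notin\operatorname{im}\iota}w_i\Big\}.$$
The minimum is over injections $\iota$ from the atoms of $G_*$ to those of $G$. If there is no such injection, we set $\mathcal D=1$.

**Theorem 2.** *Let $k\le\infty$, and let $\mathcal K\subset\mathcal G_k$ be a compact set of $k$-identifiable mixtures with $k_*$ atoms. There is $C$ such that*
$$C^{-1}\mathcal D(G,G_*)\le\|f_G-f_{G_*}\|_\mu\le C\,\mathcal D(G,G_*)\qquad(G\in\mathcal G_k,\ G_*\in\mathcal K).\tag{3}$$
*Moreover, for every $f_0\in L^2(\mu)$ and $G_*\in\mathcal K$, least squares over any subclass of $\mathcal G_k$ containing $G_*$ satisfies*
$$\mathbb E\,\mathcal D(\widehat G_n,G_*)^2\le C\Big(\frac1n+\|f_0-f_{G_*}\|_\mu^2\Big).\tag{4}$$

The proof is in Appendix A.2. We note three consequences when $f_0=f_{G_*}$.

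**(i)** Each true gate and expert is estimated by a single fitted atom at rate $n^{-1/2}$. By (A.2), the same rate holds for the expert function in supremum norm. All remaining fitted atoms together have weight $O_P(n^{-1/2})$.

**(ii)** For a regular truth with the experts of Proposition 1(a), one constant serves every $k\ge k_*$. The number of fitted experts may grow with $n$ at any speed.

**(iii)** Suppose the fitted biases are confined to a compact set, as in [1]. Then all limits are ordinary mixtures, and there are no surplus atoms once $\mathcal D$ is small. The proof then needs Definition 1(1) only for ordinary mixtures, and Definition 1(2) only for $\rho=0$. These are identifiability of the truth and the weak identifiability condition of [1] at the truth. So in that setting too, the rate is $n^{-1/2}$ and the target is $G_*$.

### 3.2 Isolated Experts in Arbitrary Mixtures

We now drop regularity of the true mixture. Fix $\Delta\in(0,1/2)$.

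**Definition 3 (Isolated atom).** An atom $s^*=(w^*,b^*,\eta^*)$ of $G_*$ with gate $\beta^*$ is *$\Delta$-isolated* if $\Delta\le w^*\le1-\Delta$, $\|b^*\|\ge\Delta$, and
$$\|\beta_i-t\beta^*\|\ge\Delta\quad\text{for the gate }\beta_i\text{ of every other atom and every odd }t\in\mathbb Z .$$

Odd multiples appear because they share all the poles of $\beta^*$. There is one further degeneracy. Since $\sigma(z)+\sigma(-z)=1$, two opposite gates with a common expert leave no trace of their location. We therefore let $\mathcal G_k^\Delta$ consist of the mixtures in $\mathcal G_k$ such that $\|\beta_i+\beta_j\|\ge\Delta$ whenever $\|b_i\|,\|b_j\|\ge\Delta/2$.

**Theorem 3.** *Let $h$ be pole identifiable and let $\gamma$ be as in (2). There is $C$, depending also on $\Delta$, with the following property. Let $G,G_*\in\mathcal G_k^\Delta$, let $s^*$ be a $\Delta$-isolated atom of $G_*$, and let $s$ be an atom of $G$ whose gate is nearest to that of $s^*$. Then*
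$$\|s-s^*\|\le C\|f_G-f_{G_*}\|_\mu^\gamma .\tag{5}$$
*For least squares over any subclass of $\mathcal G_k^\Delta$ containing $G_*$, the corresponding fitted atom satisfies*
$$\mathbb E\|\widehat s_n-s^*\|^2\le Cn^{-\gamma/(2-\gamma)} .$$

The proof is in Appendix A.3. The rate is $n^{-1/2}$ for finite $k$ and $n^{-1/2+o(1)}$ for $k=\infty$. It is uniform in $G_*$, even when the remaining experts are not identifiable. For isolated experts, this supplies the uniform rates left open in the discussion of [1].

### 3.3 Comparison with Softmax Gating

The softmax model with the same parameters is
$$f_G^{\rm soft}(x)=\frac{\sum_iw_ie^{b_i^\top x}h(x,\eta_i)}{\sum_iw_ie^{b_i^\top x}} .$$
Fix a mixture $G_0=(s_1,\dots,s_{k_*})$ of total weight less than $M$. Assume that no atom's gate is an odd integer multiple of another's, and that $\eta_1$ is interior to $\Omega$. For a sufficiently small fixed $\tau>0$, let
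$$\mathcal N_k=\{G\in\mathcal G_k:\mathcal D(G,G_0)\le\tau\}.$$
Each $G\in\mathcal N_k$ has exactly one atom within distance $\tau$ of $s_1$. Denote its expert parameter by $\eta_1(G)$. With $N(0,\nu)$ noise independent of $X$, define
$$\mathcal R_n(k)=\inf_{\widetilde\eta}\ \sup_{G\in\mathcal N_k}\mathbb E_G\|\widetilde\eta-\eta_1(G)\|,$$
where the infimum is over all estimators. We write $\mathcal R_n^{\rm sig}$ when the regression function is $f_G$, and $\mathcal R_n^{\rm soft}$ when it is $f_G^{\rm soft}$.

**Theorem 4.** *Let $h$ be pole identifiable.*

*(a) If $b_1\ne0$, then $\mathcal R_n^{\rm sig}(k)\asymp n^{-1/2}$ for every finite $k\ge k_*$. Moreover,*
$$\mathcal R_n^{\rm sig}(\infty)=n^{-1/2+o(1)}\qquad\text{and}\qquad\sqrt n\,\mathcal R_n^{\rm sig}(\infty)\to\infty .$$

*(b) There is $c>0$, independent of $k$, such that for all $n$ and all integers $1\le r\le k-k_*$,*
$$\mathcal R_n^{\rm soft}(k)\ge\frac cr\,n^{-1/(4r+2)} .$$
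*In particular, $\mathcal R_n^{\rm soft}(k)\ge c'/\log n$ whenever $n\ge2$ and $k\ge k_*+\lceil\log n\rceil$.*

*(c) If $b_1=0$, the bounds in (b) also hold for $\mathcal R_n^{\rm sig}(k)$.*

The proof is in Appendix A.4. The two mixtures used in (b) have identical gating parameters, so the bound does not come from the invariances of softmax. The target expert keeps its full weight, and the added experts have total weight at most $\tau$. Part (c) shows that sigmoid gating loses its guarantee when the target's gate ignores the input.

## 4 Discussion

An isolated, input-dependent sigmoid gate lets its expert be estimated at essentially the parametric rate, however many other experts are present. Under softmax gating, logarithmically many light experts suffice to rule out every polynomial rate.

**Practical implications.** In the setting of Theorem 2 with GELU experts, the number of experts need not be tuned to obtain the root-$n$ rate. Least squares drives the total surplus weight to zero without a penalty. The mechanism relies on the gate having no free amplitude, since a free amplitude would allow an expert to be split.

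**Limitations and future directions.**

1. The upper-bound constants come from compactness and are not explicit in $d$, $B$, $M$ or $\Delta$. We analyze near-global minimizers and give no algorithm for finding them.
2. ReLU experts are covered only by Theorem 2, with finite $k$. We give no new upper bound for an over-specified expert whose own gate is constant.
3. The exact $n^{o(1)}$ factor in Theorem 4(a) remains open. For softmax gating we prove only lower bounds.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

Let $\mathcal A$ be a uniformly bounded class of functions on $\mathcal X$ with a finite uniform entropy integral. Write $\|g\|_{\mathcal A}$ for the infimum of the total variation of signed measures $\pi$ with $g=\int_{\mathcal A}a\,d\pi(a)$. The classes used below are separable in supremum norm or measurably indexed by compact sets, so the suprema that occur are measurable.

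**Lemma 1.** *Let $G_*\in\mathcal G\subset\mathcal G_k$ and $0<\gamma\le1$. Suppose $\|f_G-f_{G_*}\|_{\mathcal A}\le C_0\|f_G-f_{G_*}\|_\mu^\gamma$ for all $G\in\mathcal G$. Then*
$$\mathbb E\|f_{\widehat G_n}-f_{G_*}\|_\mu^2\le C\big(n^{-1/(2-\gamma)}+\|f_0-f_{G_*}\|_\mu^2\big),$$
*where $C$ depends on $G_*$ and $\mathcal G$ only through $C_0$.*

*Proof.* Let $\mathbb P_n$ be the empirical measure, and put
$$W=\sup_{a\in\mathcal A}|\mathbb P_n(\epsilon a)|+\sup_{a,a'\in\mathcal A}|(\mathbb P_n-\mu)(aa')| .$$
For a class with a finite uniform entropy integral and a square-integrable envelope, the supremum of the centered empirical mean has second moment $O(1/n)$ [20, Theorem 2.14.1]. This applies to $\{\epsilon a\}$, with envelope $C|\epsilon|$, and to $\{aa'\}$. Hence $\mathbb EW^2\le C/n$.

Let $g=f_{\widehat G_n}-f_{G_*}$ and $r=f_0-f_{G_*}$. By (1), $\mathbb P_ng^2\le2\mathbb P_n(\epsilon g)+2\mathbb P_n(rg)+1/n$. Since $2rg\le g^2/2+2r^2$,
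$$\mathbb P_ng^2\le4\mathbb P_n(\epsilon g)+4\mathbb P_nr^2+2/n .$$
We have $|\mathbb P_n(\epsilon g)|\le\|g\|_{\mathcal A}W$ and $|(\mathbb P_n-\mu)g^2|\le\|g\|_{\mathcal A}^2W$. Also $\|g\|_\mu\le CM$. Therefore
$$\|g\|_\mu^2\le C\|g\|_\mu^\gamma W+4\mathbb P_nr^2+2/n,$$
which gives $\|g\|_\mu^2\le CW^{2/(2-\gamma)}+8\mathbb P_nr^2+4/n$. Take expectations and apply Jensen's inequality. ∎

Next we clear denominators. Put
$$D_G(x)=\prod_i\big(1-w_i+w_ie^{b_i^\top x}\big),\qquad N_{G,G'}=D_GD_{G'}(f_G-f_{G'}).$$
On $\mathbb B_R$, the $i$-th factor has modulus at most $\exp(w_ie^{BR})$. At real points of $\mathbb B_R$ it is at least $e^{-w_iBR}$, by convexity of the exponential. Thus, for holomorphic $h$, the function $N_{G,G'}$ is entire, and uniformly over $\mathcal G_\infty$,
$$\sup_{\mathbb B_R}|D_G|\le C_R,\qquad\sup_{\mathbb B_R}|N_{G,G'}|\le C_R,\qquad\inf_{\mathbb B_R\cap\mathbb R^d}D_G\ge e^{-MBR}.\tag{6}$$

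**Lemma 2.** *Let $h$ be holomorphic and $\gamma$ as in (2). For each $R$ there is $C$ such that*
$$\sup_{\mathbb B_R}|N_{G,G'}|\le C\|f_G-f_{G'}\|_\mu^\gamma\qquad(G,G'\in\mathcal G_k).$$

*Proof.* We may assume that $U$ is a cube inside $\mathbb B_R$. Write $N=N_{G,G'}$ and $\delta=\|N\|_{L^2(U,dx)}$. By (A.1) and (6), $\delta\le C\|f_G-f_{G'}\|_\mu$. It suffices to prove $\sup_{\mathbb B_R}|N|\le C\delta^\gamma$.

**Case $k=\infty$.** By (6) and the identity theorem, we may assume $0<\delta<1$. Expansion in tensor Legendre polynomials gives a constant $A\ge2$ such that
$$\sup_{\mathbb B_R}|P|\le A^m\|P\|_{L^2(U,dx)}$$
for every $m\ge1$ and every polynomial $P$ of degree less than $m$.

Fix $p\ge1/(1-\gamma)$, and let $P$ be the Taylor polynomial of $N$ of degree less than $m$. Cauchy's estimates on $\mathbb B_{A^pR}$, together with (6), give $|N-P|\le C_pA^{-pm}$ on $\mathbb B_R$. Hence
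$$\sup_{\mathbb B_R}|N|\le A^m\big(\delta+C'_pA^{-pm}\big).$$
Choose $m$ with $A^{-pm}\le\delta<A^{-p(m-1)}$. The right side is then at most $C\delta^{1-1/p}\le C\delta^\gamma$.

**Case $k<\infty$.** Pad both lists with atoms of weight zero, and collect all parameters in $\lambda\in S^{2k}$. Then $N(x,\lambda)$ is jointly holomorphic for $x\in\mathbb C^d$ and $\lambda$ near $S^{2k}$.

Fix $(x_0,\lambda_0)$. Let $\mathcal O$ be the ring of holomorphic germs at $\lambda_0$, with maximal ideal $\mathfrak m$, and let $\mathcal O'$ be the ring of germs at $(x_0,\lambda_0)$. Both are Noetherian local rings. The moments
$$c_\alpha(\lambda)=\int_Ux^\alpha N(x,\lambda)\,dx$$
generate an ideal $\mathfrak a\subset\mathcal O$, and finitely many of them suffice to generate it.

For each $r$, the image of $N(x,\cdot)$ in the finite-dimensional space $\mathcal O/(\mathfrak a+\mathfrak m^r)$ is an entire function of $x$. All its moments on $U$ vanish, so it is identically zero. Consequently, the Taylor polynomial of $N$ in $\lambda-\lambda_0$ of degree less than $r$ is a finite sum of entire functions of $x$ times elements of $\mathfrak a+\mathfrak m^r$. Thus $N\in\mathfrak a\mathcal O'+\mathfrak m^r\mathcal O'$ for every $r$.

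Krull's intersection theorem, applied in $\mathcal O'/\mathfrak a\mathcal O'$, now gives $N\in\mathfrak a\mathcal O'$. Near $(x_0,\lambda_0)$, therefore, $|N|$ is bounded by a constant times the maximum of finitely many $|c_\alpha(\lambda)|$. Each of these is at most $C\delta$ by Cauchy–Schwarz. Compactness of $\mathbb B_R\times S^{2k}$ completes the proof. ∎

**Main proof.** Let $\mathcal A$ be the unit ball of $C^{d+1}$ on a real cube containing $\mathcal X$. Its metric entropy in supremum norm is $O(\varepsilon^{-d/(d+1)})$ [20, Theorem 2.7.1], so its uniform entropy integral is finite. Apply Lemma 2, (6) and Cauchy's estimates to
$$f_G-f_{G_*}=N_{G,G_*}/(D_GD_{G_*}).$$
They give $\|f_G-f_{G_*}\|_{\mathcal A}\le C\|f_G-f_{G_*}\|_\mu^\gamma$. Lemma 1 yields the theorem. ∎

### A.2 Proof of Theorem 2

Order the atoms of each mixture by decreasing weight, and pad the list with atoms of weight zero. The atom of rank $i$ has weight at most $M/i$.

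**Lemma 3.** *Every sequence $G_m\in\mathcal G_k$ has a subsequence along which the atom of each rank converges in $S$. The limits of positive weight are the atoms of a limit mixture $\overline G$ of order $k$. The total weights converge to that of $\overline G$, and $f_{G_m}\to f_{\overline G}$ in $L^2(\mu)$.*

*Proof.* By a diagonal argument, assume that $s_{mi}\to s_i$ for each $i$, and that $\Lambda_m=\sum_iw_{mi}\delta_{s_{mi}}$ converges weakly on $S$ to some $\Lambda$.

For each $l$, the measure $\Lambda-\sum_{i\le l}w_i\delta_{s_i}$ is a weak limit of positive measures supported in $\{w\le M/l\}$. Hence $\rho=\Lambda-\sum_iw_i\delta_{s_i}$ is positive and supported in $\{w=0\}$. It is zero if $k<\infty$.

On $\{w=0\}$ we have $Q(x,s)=e^{b^\top x}h(x,\eta)$. Therefore $f_{G_m}(x)=\int Q(x,s)\,d\Lambda_m(s)$ converges boundedly to $f_{\overline G}(x)$. ∎

**Upper bound in (3).** Let $\mathcal A$ consist of the functions $Q(\cdot,s)$ and the coordinates of $\nabla F(\cdot,s)$, for $s\in\operatorname{conv}S$. By (A.2), this class is uniformly bounded and has polynomial uniform covering numbers. Integrate $\nabla F$ along the segments joining matched atoms, and write each unmatched term as $wQ$. This gives
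$$\|f_G-f_{G_*}\|_{\mathcal A}\le C\,\mathcal D(G,G_*).\tag{7}$$
If $G$ has fewer than $k_*$ atoms, (7) holds because its left side is at most $2M$. The upper bound in (3) follows.

If the lower bound fails, there are $G_m\in\mathcal G_k$ and $G_m^*\in\mathcal K$ with $\mathcal D_m=\mathcal D(G_m,G_m^*)>0$ and
$$\|f_{G_m}-f_{G_m^*}\|_\mu/\mathcal D_m\to0 .\tag{8}$$
We pass to subsequences as needed.

**Global part.** We may assume that $G_m^*\to G_*\in\mathcal K$ and that $G_m$ has a limit $\overline G$ as in Lemma 3. Since $\mathcal D_m$ is bounded, (8) gives $f_{\overline G}=f_{G_*}$. By Definition 1(1), $\overline G=G_*$. Thus the $k_*$ heaviest atoms of $G_m$ converge to those of $G_*$, and the remaining weight tends to zero. Hence $\mathcal D_m\to0$.

**Local part.** Relabel so that an optimal matching pairs $s_{mj}$ with $s_{mj}^*$ for $j\le k_*$. We may assume that
$$\frac{s_{mj}-s_{mj}^*}{\mathcal D_m}\to\xi_j,\qquad\frac1{\mathcal D_m}\sum_{i>k_*}w_{mi}\delta_{s_{mi}}\to\rho\quad\text{weakly}.$$
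The definition of $\mathcal D_m$ gives $\sum_j\|\xi_j\|+\rho(S)=1$. Every surplus weight is at most $\mathcal D_m$, so $\rho$ is supported in $\{w=0\}$. If $k<\infty$, it has at most $k$ support points. By (A.2),
$$\frac{f_{G_m}-f_{G_m^*}}{\mathcal D_m}\to\sum_j\xi_j^\top\nabla F(\cdot,s_j^*)+f_\rho\quad\text{in }L^2(\mu).$$
This limit is zero by (8), contradicting Definition 1(2). This proves (3).

By (3) and (7), Lemma 1 applies with exponent $1$, including when $k=\infty$. Combining it with (3) gives (4). ∎

### A.3 Proof of Theorem 3

The risk bound follows from (5), Theorem 1 and Jensen's inequality. To prove (5), we use Lemmas 4 and 5 and the notation of Appendix B.

Suppose (5) fails. Then there are admissible $G_m,G_m^*,s_m,s_m^*$ with $\delta_m=\|s_m-s_m^*\|>0$ and
$$\|f_{G_m}-f_{G_m^*}\|_\mu^\gamma/\delta_m\to0 .\tag{9}$$

**Step 1: The two atoms have the same limit.** Take limits $\overline G$ and $\overline G_*$ by Lemma 3. Since $\delta_m$ is bounded, they have the same regression function.

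The rank of $s_m^*$ is at most $M/\Delta$. Along a subsequence its rank is constant, and it converges to an atom $s^*$ of $\overline G_*$. Let $\beta$, $b$ and $\eta^*$ be the gate, slope and expert parameter of $s^*$. By isolation, no other atom of $\overline G_*$ has an odd multiple of $\beta$ as its gate. Lemma 5 shows that the expert sums of $\overline G$ satisfy
$$H_\beta-H_{-\beta}=h(\cdot,\eta^*),\qquad H_{t\beta}=H_{-t\beta}\quad(t=3,5,\dots).$$

Since $G_m\in\mathcal G_k^\Delta$ and $\|b\|\ge\Delta$, at most one of the gates $\pm t\beta$ occurs in $\overline G$, for each odd $t$. By (P3), a nonempty sum of experts is nonzero. Hence neither occurs for $t\ge3$. The gate $-\beta$ does not occur either, since that would give $H_{-\beta}+h(\cdot,\eta^*)=0$. By (P2), the gate $\beta$ occurs exactly once, and its atom equals $s^*$.

In particular, some gate of $G_m$ tends to $\beta$, and so the gate of $s_m$ does too. Its weight is then bounded below, and its rank is bounded. Along a subsequence, $s_m$ has constant rank and converges to this unique atom of $\overline G$. Thus $\delta_m\to0$, and we may assume that $(s_m-s_m^*)/\delta_m\to\xi$ with $\|\xi\|=1$. Locally uniformly outside the pole set $\Pi(\beta)$,
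$$\frac{F(\cdot,s_m)-F(\cdot,s_m^*)}{\delta_m}\to g:=\xi^\top\nabla F(\cdot,s^*).\tag{10}$$

**Step 2: The other atoms are holomorphic near most poles of $\beta$.** Let $\Sigma$ be the union of the pole sets of all other atoms of $\overline G$ and $\overline G_*$. It is a locally finite union of hyperplanes. By Lemma 4(a), there is $L$ such that $Z(\beta,L)\setminus\Sigma$ is dense in $Z(\beta,L)$. Fix $x_0$ in this dense set, and a closed ball $K\subset\mathbb B_R$ centered at $x_0$ that misses $\Sigma$.

Let $D_m^\circ$ be the product $D_{G_m}D_{G_m^*}$ with the factors of $s_m$ and $s_m^*$ removed. On $K$, each factor has the form $1+z$ with $|z|\le2we^{BR}$. For ranks above $4Me^{BR}$ we have $|z|\le1/2$, so $|1+z|\ge e^{-2|z|}$. These factors have a product of modulus at least $\exp(-8Me^{BR})$. The finitely many remaining factors converge uniformly to functions without zeros on $K$. Hence $\inf_K|D_m^\circ|\ge c$ for large $m$.

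**Step 3: The poles of $g$ cannot be cancelled.** By Step 2,
$$t_m=\delta_m^{-1}\big[f_{G_m}-f_{G_m^*}-F(\cdot,s_m)+F(\cdot,s_m^*)\big]$$
is holomorphic on $K$ for large $m$. Lemma 2, (9) and Step 2 show that $(f_{G_m}-f_{G_m^*})/\delta_m\to0$ uniformly on compact subsets of $K\setminus\Pi(\beta)$. By (10), $t_m\to-g$ uniformly on those sets.

Choose $r>0$ small. For all $x$ close enough to $x_0$, the circles $\{x+\zeta b:|\zeta|=r\}$ lie in one compact subset of $K\setminus\Pi(\beta)$. The maximum principle on the discs they bound shows that $t_m$ is bounded near $x_0$, uniformly in $m$. Hence $g$ is bounded near $x_0$. Lemma 4(c) gives $\xi=0$, a contradiction. ∎

### A.4 Proof of Theorem 4

Suppose that two members of $\mathcal N_k$ have targets at distance $\delta$ and regression functions $f,f'$. The Kullback–Leibler divergence between their sample laws is $n\|f-f'\|_\mu^2/(2\nu)$. The two-point bound [21, Theorem 2.2] gives
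$$\mathcal R_n(k)\ge\frac\delta8\exp\Big(-\frac{n\|f-f'\|_\mu^2}{2\nu}\Big).\tag{11}$$
Fix a unit vector $v\in\mathbb R^q$.

**Part (a), upper bounds.** As $\tau\to0$, the matched gates of members of $\mathcal N_k$ approach those of $G_0$, and all surplus biases tend to $-\infty$. Only boundedly many odd multiples of the target's gate have slope of norm at most $B+1$. So for small $\tau$ and $\Delta$, we have $\mathcal N_k\subset\mathcal G_k^\Delta$, and the target atom is always $\Delta$-isolated.

For two members of $\mathcal N_k$, the nearest-gate rule pairs their target atoms. Theorem 3, applied to least squares over $\mathcal N_k$, gives $\mathcal R_n^{\rm sig}(k)\le Cn^{-\gamma/(4-2\gamma)}$.

**Part (a), lower bounds.** Moving $\eta_1$ by $cn^{-1/2}v$ and applying (11) gives $\mathcal R_n^{\rm sig}(k)\ge c'n^{-1/2}$.

Now let $k=\infty$, fix $\zeta>0$, and put $g(x)=\sigma(\beta_1(x))\,v^\top\nabla_\eta h(x,\eta_1)$. The span of $\{e^{b^\top x}:\|b\|\le B\}$ is dense in $C(\mathcal X)$, because its closure contains the polynomials. Approximate $\sigma(\beta_1(x))$ from this span, and approximate the derivative of $h$ by a difference quotient. This yields a finite sum with
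$$\sup_{x\in\mathcal X}\Big|g(x)-\sum_lc_le^{(b'_l)^\top x}h(x,\eta'_l)\Big|\le\zeta .$$

Let $\delta=1/(\zeta\sqrt n)$. Form $G$ from $G_0$ by adding the atoms $(\delta c_l,b'_l,\eta'_l)$ with $c_l>0$. Form $G'$ from $G_0$ by moving $\eta_1$ to $\eta_1+\delta v$ and adding the atoms $(\delta|c_l|,b'_l,\eta'_l)$ with $c_l<0$. For large $n$ both lie in $\mathcal N_\infty$, and
$$\|f_{G'}-f_G\|_\mu\le\delta\zeta+C_\zeta\delta^2\le2/\sqrt n .$$
By (11), $\liminf_n\sqrt n\,\mathcal R_n^{\rm sig}(\infty)\ge e^{-2/\nu}/(8\zeta)$. Let $\zeta\to0$.

**Parts (b) and (c).** Fix $\kappa\in(0,1/4]$ and $\lambda_0>0$, independently of $r$, so small that:

- $\lambda_0+4\kappa\le\tau$, and the total weight of $G_0$ plus $4\kappa$ is at most $M$;
- $\eta_1+zv\in\Omega$ for real $|z|\le\lambda_0$;
- $z\mapsto h(x,\eta_1+zv)$ is holomorphic on $|z|\le2\lambda_0$ and bounded there uniformly in $x\in\mathcal X$.

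Let $T_{2r}$ be the Chebyshev polynomial of degree $2r$. Its positive roots satisfy
$$t_l=\sin\frac{(2l-1)\pi}{4r}\ge\frac{2l-1}{2r},\qquad|T_{2r}'(t_l)|\ge2r\qquad(1\le l\le r).$$
Put $t_0=\kappa/(2r)$ and $P(t)=(t^2-t_0^2)T_{2r}(t)$. For each of the $2r+2$ simple roots $t$ of $P$, set $c_t=P'(t_0)/P'(t)$. Then $c_{t_0}=1$ and $c_{-t}=-c_t$. By Lagrange interpolation,
$$\sum_tc_t\,p(t)=0\quad\text{for every polynomial }p\text{ of degree at most }2r.\tag{12}$$
Since $|P'(t_0)|\le2t_0$ and $|P'(t_l)|\ge\frac34t_l^2\cdot2r$,
$$\sum_{l=1}^r|c_{t_l}|\le\frac{8\kappa}3\sum_{l\ge1}\frac1{(2l-1)^2}<4\kappa .\tag{13}$$

Let $\lambda=\lambda_0n^{-1/(4r+2)}$. Form $G^\pm$ from $G_0$ by replacing its first atom with the $r+1$ atoms
$$(w_1c_t,\ b_1,\ \eta_1\pm\lambda tv),\qquad c_t>0 .$$
By (13), both mixtures lie in $\mathcal N_k$. Their targets are $\eta_1\pm\lambda t_0v$, at distance $\lambda\kappa/r$.

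The two mixtures have the same softmax denominator, which is at least $w_1e^{b_1^\top x}$. Hence
$$|f^{\rm soft}_{G^+}(x)-f^{\rm soft}_{G^-}(x)|\le\Big|\sum_tc_t\,h(x,\eta_1+\lambda tv)\Big|\le C\Big(\frac\lambda{2\lambda_0}\Big)^{2r+1}\le\frac C{\sqrt n}.$$
For the second inequality, (12) removes the Taylor polynomial of degree $2r$, Cauchy's estimates bound the remainder, and $\sum_t|c_t|\le4$. The constant does not depend on $r$. Now (11) proves (b), and $r=\lceil\log n\rceil$ gives the logarithmic bound.

If $b_1=0$, then $f_{G^+}-f_{G^-}=w_1\sum_tc_th(\cdot,\eta_1+\lambda tv)$ under sigmoid gating. The same estimate proves (c). ∎

## Appendix B. Identifiability of Sigmoid-Gated Mixtures

### B.1 Poles of the Gates

For an input-dependent gate $\beta$, the function $\sigma(\beta(x))$ has simple poles on
$$\Pi(\beta)=\{x\in\mathbb C^d:\beta(x)\in\mathrm i\pi(1+2\mathbb Z)\},$$
and $\sigma'(\beta(x))$ has double poles there. An atom with $w=1$ or $b=0$ contributes $wh(\cdot,\eta)$. We call such an atom *flat*; its gate has no poles.

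Two facts about limit mixtures follow from $\sum_iw_i\le M$. First, for holomorphic $h$ and any complex ball, all but finitely many terms $F(\cdot,s_i)$ are holomorphic and $O(w_i)$ on that ball. So $f_{\overline G}$ is holomorphic outside a locally finite union of hyperplanes. Second, only finitely many gates are real multiples of a given input-dependent $\beta$, because the slope bound keeps the weights of such gates away from zero.

**Lemma 4.** *Let $\beta$ be an input-dependent gate.*

*(a) Let $(\beta_l)$ be at most countably many input-dependent gates. Suppose that only finitely many are real multiples of $\beta$, and none is an odd integer multiple. Then, for some even $L$, the set $Z(\beta,L)\setminus\bigcup_l\Pi(\beta_l)$ is dense in $Z(\beta,L)$.*

*(b) Let $A_0,A_1$ be entire. Suppose that $\sigma(\beta)A_0+\sigma'(\beta)A_1$ is bounded near each point of a dense subset of $Z(\beta,L)$. Then $A_1=0$ on $Z(\beta,L)$. If $A_1\equiv0$, then also $A_0=0$ on $Z(\beta,L)$.*

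*(c) Let $h$ be pole identifiable and let $s$ have gate $\beta$. If $\xi$ is real and $\xi^\top\nabla F(\cdot,s)$ has the boundedness property in (b), then $\xi=0$.*

*Proof.* (a) Suppose that $\{\beta=\mathrm i\pi p\}=\{\beta_l=\mathrm i\pi p'\}$ for odd $p,p'$. Then $\beta_l-\mathrm i\pi p'=t(\beta-\mathrm i\pi p)$ for some $t$. Comparing slopes shows that $t$ is real. Hence $\beta_l=t\beta$ and $t=p'/p$. An integer ratio of odd integers is odd, so by hypothesis $t$ is not an integer.

Only finitely many such $t$ occur. Let $L$ be an even common multiple of their denominators. Then $t(1+Lm)$ is never an integer, so no hyperplane of $Z(\beta,L)$ is shared. Each therefore meets $\bigcup_l\Pi(\beta_l)$ in countably many proper affine subspaces, whose complement is dense.

(b) Multiply by $(\beta-\mathrm i\pi p)^2$ and approach a point of the dense subset lying on $\{\beta=\mathrm i\pi p\}$. This gives $A_1=0$ at that point, and continuity gives the first claim. For the second, multiply by $\beta-\mathrm i\pi p$ instead.

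(c) Here $A_1=u\,h(\cdot,\eta)$ and $A_0=v^\top\nabla_\eta h(\cdot,\eta)$, where $u$ is a real affine function and $\xi\mapsto(u,v)$ is a linear bijection. The comparison in (a), with $p'=0$, shows that a nonzero real affine function cannot vanish on a whole pole hyperplane.

If $u\ne0$, then (b) forces $h(\cdot,\eta)=0$ on $Z(\beta,L)$. By (P1) this expert is identically zero, contradicting (P3). So $u=0$. Then (b) and (P1) give $v=0$. ∎

For a limit mixture $\overline G$ and an input-dependent gate $\beta$, let $H_\beta$ be the sum of $h(\cdot,\eta_i)$ over the atoms of $\overline G$ with gate $\beta$. Define $H'_\beta$ likewise for $\overline G'$.

**Lemma 5.** *Let $h$ be pole identifiable. If $f_{\overline G}=f_{\overline G'}$ $\mu$-almost everywhere, then $H_\beta-H_{-\beta}=H'_\beta-H'_{-\beta}$ for every input-dependent $\beta$.*

*Proof.* The complement of the pole hyperplanes is connected and contains $U$. By the identity theorem, $f_{\overline G}-f_{\overline G'}$ vanishes on it. Put $A_\beta=H_\beta-H_{-\beta}-H'_\beta+H'_{-\beta}$. Since $\sigma(-z)=1-\sigma(z)$, the atoms with gates $\pm\beta$ contribute
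$$\sigma(\beta)A_\beta+H_{-\beta}-H'_{-\beta}\tag{14}$$
to this difference.

Suppose some $A_\beta\not\equiv0$. Among the finitely many real multiples of $\beta$ with this property, take one of largest norm and rename it $\beta$. The longer multiples contribute an entire function, by (14). Lemma 4(a) applies to all remaining gates other than $\pm\beta$. So $\sigma(\beta)A_\beta$ is bounded near each point of a dense subset of some $Z(\beta,L)$. Lemma 4(b) and (P1) give $A_\beta\equiv0$, a contradiction. ∎

### B.2 Proof of Proposition 1

**Part (a), polynomial experts.** A polynomial that vanishes on infinitely many parallel hyperplanes is zero. Also $v^\top\nabla_ah=p(v^\top x)(1+a^\top x)^{p-1}\not\equiv0$ for $v\neq0$. This proves (P1). Evaluating at $x=0$ proves (P3) and gives $l=1$ in (P2). The gradient at $x=0$ then identifies $a$.

**Part (a), GELU experts.** Write $\eta(x)=a^\top x+c$ and
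$$\varphi(z)=z\Phi(z)=\tfrac12\big(z+\psi(z)\big),\qquad\psi(z)=z\big(2\Phi(z)-1\big).$$
The function $\psi$ is even. By the asymptotic expansion of the complementary error function [22],
$$\psi(z)=z-2\phi(z)E(z),\qquad E(z)\sim1-z^{-2}+3z^{-4}-\cdots\tag{15}$$
as $z\to\infty$ with $|\arg z|\le2\pi/3$.

*Claim.* Let $\eta_1,\dots,\eta_l$ have nonzero slopes and be distinct up to sign. If $\sum_jc_j\psi(\eta_j(x))$ agrees with an affine function on $Z(\beta,L)$, then all $c_j=0$.

To prove this, choose real $x_0,\omega$ with $\beta(x_0)=0$ and $b^\top\omega=1$, where $b$ is the slope of $\beta$. Put $\alpha_j=a_j^\top\omega$ and $\theta_j=\eta_j(x_0)$. Outside finitely many proper affine subspaces of such choices, all $\alpha_j\ne0$ and the pairs $(\alpha_j,\theta_j)$ are distinct up to sign. Since $\psi$ is even, we may take $\alpha_j>0$. The points $x_0+\mathrm iy_m\omega$, with $y_m=\pi(1+Lm)$, lie in $Z(\beta,L)$.

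Suppose some $c_j\ne0$. Let $\alpha$ be the largest $\alpha_j$ among such indices, and let $J=\{j:c_j\ne0,\ \alpha_j=\alpha\}$. The $\theta_j$ with $j\in J$ are distinct. Evaluate at the points above, use (15), and divide by $e^{\alpha^2y_m^2/2}$. With $z_m=\mathrm i\alpha y_m$, we obtain
$$\sum_{j\in J}d_j\lambda_j^mE(z_m+\theta_j)=O(m^{-N})\quad\text{for every }N,\tag{16}$$
where $d_j=c_je^{-\theta_j^2/2-\mathrm i\pi\alpha\theta_j}\ne0$ and $\lambda_j=e^{-\mathrm i\pi L\alpha\theta_j}$ has modulus one.

Expand $E(z+\theta)\sim\sum_{r\ge0}p_r(\theta)z^{-r}$. For $r\ge2$, the polynomial $p_r$ has degree exactly $r-2$, its leading term coming from $-(z+\theta)^{-2}$. Put $B_r(m)=\sum_{j\in J}d_jp_r(\theta_j)\lambda_j^m$.

A sequence of this form that tends to zero is identically zero. Indeed, after merging equal $\lambda_j$, its Cesàro mean square converges to the sum of the squared moduli of its coefficients. Induction on $r$ in (16) therefore gives $B_r\equiv0$ for all $r$. In particular $\sum_jd_jp_r(\theta_j)=0$ for all $r$. The $p_r$ span all polynomials and the $\theta_j$ are distinct, so all $d_j=0$. This contradiction proves the claim.

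*Proof of (P1).* A linear combination of experts is an affine function plus a combination of the functions $\psi(\eta_j(x))$, with the $\eta_j$ distinct up to sign. If it vanishes on $Z(\beta,L)$, the claim removes the $\psi$ terms. The affine part then vanishes too.

Next, $v^\top\nabla_\eta h(x,\eta)=v(x)\varphi'(\eta(x))$, where $v(x)$ is a nonzero real affine function. If this product vanishes on $Z(\beta,L)$, then so does $\varphi'(\eta(x))$, as in Lemma 4(c). But (15) gives $\varphi'(z)=1+\phi(z)\big(z-E(z)/z\big)$, whose modulus tends to infinity along vertical lines. Evaluating at $x_0+\mathrm iy_m\omega$ gives a contradiction.

*Proof of (P2).* By the claim, the coefficient of each $\psi$ term is the same on both sides. Hence $l=1$ and $\eta_1=\pm\eta$. The identity $\varphi(z)-\varphi(-z)=z$ excludes the minus sign.

*Proof of (P3).* This needs an argument because GELU takes negative values. Suppose $f_\rho\equiv0$, and average over $x\sim N(0,u^2I_d)$ with $u>0$. Put
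$$m=c+u^2a^\top b,\qquad\kappa=u\sqrt{\|a\|^2+u^{-2}} .$$
Exponential tilting and Gaussian integration by parts give
$$\int e^{u^2\|b\|^2/2}\Big\{\frac m2+\Big[m\Big(\Phi\Big(\frac m\kappa\Big)-\frac12\Big)+\frac{u^2\|a\|^2}\kappa\,\phi\Big(\frac m\kappa\Big)\Big]\Big\}\,d\rho=0 .\tag{17}$$
Let $a_{\min}=\min_\Omega\|a\|>0$. For complex $u$ with $|u|>1/a_{\min}$, the number $\|a\|^2+u^{-2}$ has positive real part. With the principal square root, the left side of (17) is therefore holomorphic on this connected region, and it vanishes throughout the region.

Replacing $u$ by $-u$ fixes $m$ and changes the sign of $\kappa$. It therefore changes the sign of the square bracket and nothing else. Subtracting the two identities shows that $e^{u^2\|b\|^2/2}$ times the square bracket has $\rho$-integral zero. For real $u>1/a_{\min}$, the first term in the bracket is nonnegative and the second is positive. Hence $\rho=0$.

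**Part (b).** To check Definition 1(1), let $f_{\overline G}=f_{G_*}$ and apply Lemma 5 with $\overline G'=G_*$. From each pair $\pm\beta$ of input-dependent gates represented in either mixture, select one, taking the gate of $G_*$ when there is one. By regularity $H'_{-\beta}=0$, so the contribution (14) equals $H_{-\beta}$.

For a pair containing no gate of $G_*$, we have $H_\beta=H_{-\beta}$. By (P3), both signs then occur in $\overline G$, and their weights add to at least one. So there are finitely many pairs, and
$$0=f_{\overline G}-f_{G_*}=\sum_{\text{selected }\beta}H_{-\beta}+\sum_{i\text{ flat}}w_ih(\cdot,\eta_i)+f_\rho .$$
The right side equals $f_{\rho'}$ for a finite positive measure $\rho'$. By (P3), no gate $-\beta$ occurs, there are no flat atoms, and $\rho=0$. Thus $H_\beta=H'_\beta$ for all selected $\beta$, and (P2) and (P3) give $\overline G=G_*$.

In Definition 1(2), the sum $\sum_j\xi_j^\top\nabla F(\cdot,s_j^*)$ extends to the entire function $-f_\rho$. If some $\xi_j\ne0$, choose such a $j$ with $\|\beta_j^*\|$ largest. By regularity, no other gate with a nonzero coefficient is an odd multiple of $\beta_j^*$. Lemma 4(a) and (c) then give $\xi_j=0$, a contradiction. So all $\xi_j=0$, and (P3) gives $\rho=0$.

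**Part (c).** Suppose that a finite sum $\sum_lA_l(x)\mathbf 1\{\eta_l(x)>0\}$ vanishes almost everywhere on $U$, where $\eta_l\in\Omega$ and each $A_l$ is real analytic on $\mathbb R^d$. Each hyperplane $\{\eta=0\}$ that occurs contains a point of $U$ lying on none of the other hyperplanes. The analytic expressions on its two sides near that point both vanish identically. Subtracting them gives
$$\sum_{l:\eta_l=\eta}A_l-\sum_{l:\eta_l=-\eta}A_l\equiv0 .\tag{18}$$

For Definition 1(1), apply (18) to $f_{\overline G}-f_{G_*}$ and divide by $\eta(x)$. The gate functions attached to $\pm\eta$ then have the same sum in both mixtures. If $G_*$ has no such atom, neither does $\overline G$, by positivity. Otherwise apply part (b) to the constant expert $1$, which is the polynomial expert with $\Omega=\{0\}$. It shows that the two lists of gates coincide.

So $\overline G$ differs from $G_*$ only by the signs of the experts in some index set $J$. Since $z_+-(-z)_+=z$,
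$$\sum_{j\in J}\sigma(\beta_j^*(x))\,\eta_j^*(x)\equiv0 .$$
If $J\ne\emptyset$, apply Lemma 4(a) and (b) to a gate of largest norm in $J$. This forces its $\eta_j^*$ to vanish, which is impossible. Hence $\overline G=G_*$.

For Definition 1(2), write $\rho=\sum_l\rho_l\delta_{(b_l,\eta_l)}$ and represent $\xi_j$ by real affine functions $(u_j,v_j)$. Then (18) reads
$$\sum_{j:\eta_j^*=\pm\eta}\big[\sigma'(\beta_j^*)\,u_j\,\eta\pm\sigma(\beta_j^*)\,v_j\big]+\eta\sum_{l:\eta_l=\pm\eta}\rho_le^{b_l^\top x}\equiv0 .$$
The last term is entire. If some $(u_j,v_j)\ne0$ in the first sum, choose such a $j$ with $\|\beta_j^*\|$ largest. Lemma 4(a) and (b) show that the polynomial $u_j\eta$ vanishes on infinitely many parallel hyperplanes, so $u_j=0$. They then give $v_j=0$, a contradiction. Hence all $\xi_j=0$, and positivity gives $\rho=0$. ∎
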